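# The Length of an Ideal Interleaver for Bit Interleaved Coded Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel bit interleaved coded modulation (PBICM) lets every binary code perform as it would behind an ideal, infinite interleaver. With $2^L$-ary signaling, it spreads a codeword of length $n$ over $n$ channel uses and consumes $\Theta(n)$ shared random bits per frame. We study how far these costs can be reduced under maximum-metric decoding, on channels whose log-likelihood ratios (LLRs) have an exponential moment. The benchmark is the error probability under ideal interleaving with a fixed, arbitrarily small margin of extra erasures.

With clipped LLRs, a random interleaver and dither occupying only $n/L$ channel uses meet this benchmark for every code, up to a constant factor and an exponentially small term. A list of $K$ of them, fixed before the code is chosen, serves all linear codes with additional error $O(n\log n/K)$.

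Conversely, suppose that the bit levels have unequal capacities and that the margin is small. For every list of $K$ interleavers spanning $D$ codewords, we construct a linear code with polynomially small benchmark error and actual error $\Omega(\min\{1,n/KD\})$. When a level has zero capacity, the factor $\log n$ is necessary too. Thus, to guarantee a small error $\varepsilon$ for all sufficiently reliable linear codes, the required length of a fixed interleaver is $n^2/\varepsilon$ up to a logarithmic factor, and the required seed length of PBICM is $\log(n/\varepsilon)+O(\log\log n)$. For nonlinear codes under the maximal error criterion, the seed must have length $\Omega(n)$.

## I. Introduction

Bit interleaved coded modulation (BICM) connects a binary code to a nonbinary channel through a bit interleaver [1]. Its standard analysis [2] takes the interleaver to be infinitely long, so that the code sees a binary memoryless channel. The code can then be designed without knowing the interleaver.

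Two treatments dispense with the infinite interleaver. Martinez et al. [3] map one codeword of length $n$ to $n/L$ symbols and analyze random codes under mismatched decoding. Ingber and Feder [4] object that this gives no guarantee for a code designed for the binary memoryless channel. Their *parallel BICM* scheme sends $L$ codewords together, with random cyclic shifts and a random dither (see also [5]). Each codeword then sees exactly that channel, whatever the code.

This guarantee has two costs. The latency is $L$ times that of [3]. In addition, the interleaver and dither are redrawn for each frame from $(L2^L)^n$ possibilities. In [4] it is suggested that the dither come from a pseudo-random generator, but a generator with $k$ seed bits offers at most $2^k$ possibilities. We ask how much length and randomness a guarantee for *every* code requires.

Earlier work addresses related questions:

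- Bit mappers have been optimized for a given code [6], [7]. There the code is chosen first.
- Ahlswede's elimination technique [8] replaces shared randomness by a short random list. Applied to PBICM, with a union bound over the at most $2^{n^2}$ linear codes, it gives an additional error of $O(n^2/K)$ for a list of size $K$. Short seeds against adversarial noise are studied in [9], [10], with codes constructed for that purpose.
- Tillich and Zémor [11], [12] proved threshold bounds for arbitrary linear codes on the erasure, binary symmetric and Gaussian channels, in terms of the minimum distance. We need a bound for each weight class separately, on the less regular channels that BICM produces.

We know of no earlier lower bound on the number of interleavers needed to serve all codes. Our results, under the assumptions in the abstract, are the following.

- If a linear code tolerates a few extra erasures, the largest weight of a codeword that competes with the transmitted one has an exponential tail (Theorem 1).
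- With this margin and clipped LLRs, randomly interleaving a single codeword suffices for every code (Theorem 2). The latency is $n/L$, the least that can carry $n$ code bits.
- A list of $K$ interleavers and dithers serves all linear codes with additional error $O(n\log n/K)$ (Theorem 3).
- For unequal levels, the additional error cannot be made $o(n/K)$. When a level has zero capacity, it cannot be made $o(n\log n/K)$ (Theorem 4).
- For unequal levels, nonlinear codes need exponentially long lists under the maximal error criterion (Theorem 5).

Section II defines the model. Sections III and IV contain the achievability and converse results. Examples and a discussion are in Sections V and VI.

## II. The Communication Model

Notation: vectors are bold, $|\mathbf v|$ is the Hamming weight, and $\langle\mathbf v,\mathbf z\rangle=\sum_{i:v_i=1}z_i$ for binary $\mathbf v$ and real $\mathbf z$. The value of $x$ clipped to $[-M,M]$ is $[x]_M$. We write $\log$ for $\log_2$ and $H_2$ for the binary entropy. The letters $A$ and $a$ denote positive constants. They may depend on the channel, the mapping and the fixed parameters $\delta,M,R,b$, but not on $n$, $K$, $D$ or the code. In the converse results they do not depend on $M$. We assume that $L\ge2$ divides $n$.

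### A. Channel model

Let $W$ be a memoryless channel whose $2^L$ inputs are labeled by a fixed mapping. For a uniform label $(B_1,\dots,B_L)$, let $W_l$ be the channel from $B_l$ to the output $Y$, and let $\mathbf C(W_l)=I(B_l;Y)$. The *signed LLR* of level $l$ is

$$Z^{(l)}=(-1)^{B_l}\ln\frac{W_l(Y|0)}{W_l(Y|1)}.$$

Let $Z$ be the signed LLR of a uniformly random level. The ideal binary channel $\overline W$ of [4] maps an input bit $x$ to $(-1)^xZ$. Its output is its own LLR, and its capacity is $\mathbf C(\overline W)=\frac1L\sum_l\mathbf C(W_l)$.

Throughout, we assume that $\mathbf C(\overline W)>0$ and that

$$\mathbb E\,e^{\theta Z}<\infty\quad\text{for some }\theta\in(0,1].\tag{1}$$

Then $Z$ is finite, $\mathbb Ee^{-Z}=1$, and $\beta\triangleq\mathbb Ee^{-Z/2}<1$. Condition (1) holds for finite channels with positive transition probabilities, and for the Gaussian and Rayleigh channels (Section V).

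Let $\overline W_\delta$ be $\overline W$ followed by an erasure with probability $\delta$. Its signed LLR $Z_\delta$ equals $Z$ with probability $1-\delta$ and is $0$ otherwise. Its capacity is $C_\delta=(1-\delta)\mathbf C(\overline W)$. The benchmark $p_\delta(\mathcal C)$ is the average maximum-likelihood (ML) codeword error probability of the code $\mathcal C$ over $\overline W_\delta$. We call $\delta$ the *margin*.

### B. Interleaving schemes

A frame of *depth* $D$ has $D$ slots, each holding a codeword of $\mathcal C\subseteq\{0,1\}^n$.

**Definition 1.** A *pattern* consists of a dither in $\{0,1\}^{Dn}$, which is added to the frame, and a bijection from the bits of the frame to the label positions of $Dn/L$ symbols. An *$(n,D,K)$ scheme* is a list of $K$ patterns, with repetitions allowed, and a clipping level $M\in(0,\infty]$.

A shared uniform seed, independent of the messages, selects the pattern. The receiver computes the LLRs, clips them, de-interleaves them and removes the dither. From the resulting values $\ell_1,\dots,\ell_n$ of a slot, it outputs a codeword maximizing $\sum_i(-1)^{c_i}\ell_i$. Ties are always broken uniformly at random.

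A fixed interleaver of length $Dn$ has $K=1$. The setting of [3] has $D=1$. PBICM has $D=L$ and $M=\infty$. In a *PBICM pattern*, the $i$th bits of the $L$ dithered codewords form the $i$th label after a cyclic shift.

Let $p_e(\mathcal C)$ be the codeword error probability, averaged over the seed, the slots and independent uniform messages. Let $p_{\max}(\mathcal C)\ge p_e(\mathcal C)$ be the average over the seed and slots for the worst $D$-tuple of messages.

If a slot carries $\mathbf c$, its signed LLRs are $z_i=(-1)^{c_i}\ell_i$. The metric of $\mathbf c\oplus\mathbf v$ is at least that of $\mathbf c$ exactly when $\langle\mathbf v,\mathbf z\rangle\le0$. For a set $\mathcal S$ of binary vectors, define

$$\mathcal E(\mathcal S)=\{\mathbf z:\ \langle\mathbf v,\mathbf z\rangle\le0\text{ for some nonzero }\mathbf v\in\mathcal S\}.$$

An error requires $\mathbf z\in\mathcal E(\mathbf c\oplus\mathcal C)$. The set $\mathcal E(\mathcal S)$ is *decreasing*, meaning that it is closed under lowering coordinates.

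## III. Short Interleavers and Short Seeds

Fix $\delta\in(0,1)$ in this section.

### A. The weight of a competing codeword

We first convert the erasure margin into a gain for each coordinate in which two codewords differ. A conversion of this kind appears in [13], for linear programming decoding on the binary symmetric channel. Ours rests on a moment inequality. Put

$$s=1-\frac\delta2,\qquad h=\frac\delta2\ln\frac1\beta,\qquad\gamma=\delta(1-\sqrt\beta),\qquad\psi(z)=e^{h-sz}-sz.$$

**Definition 2.** A random variable $\hat Z$ is *admissible* if it has the law of $Z$, or if it is bounded and can be coupled with $Z$ so that $\mathbb E|\psi(\hat Z)-\psi(Z)|\le\gamma/2$.

**Lemma 1.** *Let $\hat Z$ be admissible, $V=e^{h-s\hat Z}$ and $U=e^{-Z_\delta}$. There is $\rho\in(0,1)$ such that, for all $x>0$ and $y\ge0$,*

$$\mathbb E(x+yV)^\rho\cdot\mathbb E(x+yU)^{-\rho}\le1.$$

The proof is in the Appendix.

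**Theorem 1.** *For each admissible $\hat Z$ there is $\kappa>0$ such that the following holds for every $n$ and every code $\mathcal C$ of length $n$. Let $\hat{\mathbf Z}$ consist of $n$ independent copies of $\hat Z$, and let $\mathbf c$ be an independent uniform codeword. Define*

$$\omega=\max\{|\mathbf v|:\ \mathbf v\in\mathbf c\oplus\mathcal C,\ \langle\mathbf v,\hat{\mathbf Z}\rangle\le0\}.$$

*Then*

$$\Pr\{\omega\ge1\}\le2(1+1/\kappa)\,p_\delta(\mathcal C).\tag{2}$$

*If $\mathcal C$ is linear, then also*

$$\mathbb E\,e^{\kappa\omega}\le(1-p_\delta(\mathcal C))^{-2}.\tag{3}$$

*Proof.* Let $f$ be a polynomial that is affine in each of its $n$ variables, with nonnegative coefficients and a positive constant term. We claim that, for vectors of independent copies of $V$ and $U$,

$$\mathbb Ef(\mathbf V)^\rho\le\big(\mathbb Ef(\mathbf U)^{-\rho}\big)^{-1}.\tag{4}$$

We use the usual induction for hypercontractive inequalities (cf. [14]). By Cauchy–Schwarz, the harmonic mean of a positive variable $g$ satisfies

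$$(\mathbb Eg^{-1})^{-1}=\inf\{\mathbb E[\varphi^2g]:\mathbb E\varphi=1\},$$

so it is concave in $g$. Let $\mathbf V'$ denote the first $n-1$ coordinates. Lemma 1, concavity and the induction hypothesis give, in turn,

$$\mathbb Ef(\mathbf V)^\rho\le\mathbb E_{\mathbf V'}\Big[\big(\mathbb E_{U_n}f(\mathbf V',U_n)^{-\rho}\big)^{-1}\Big]\le\Big(\mathbb E_{U_n}\Big[\big(\mathbb E_{\mathbf V'}f(\mathbf V',U_n)^\rho\big)^{-1}\Big]\Big)^{-1}\le\big(\mathbb Ef(\mathbf U)^{-\rho}\big)^{-1}.$$

This proves (4). Now fix $\mathbf c$ and take

$$f_{\mathbf c}(\mathbf x)=\sum_{\mathbf v\in\mathbf c\oplus\mathcal C}\ \prod_{i:v_i=1}x_i.$$

The term attaining $\omega$ shows that $f_{\mathbf c}(\mathbf V)\ge e^{h\omega}$. Also $f_{\mathbf c}(\mathbf U)\ge1$, so $f_{\mathbf c}(\mathbf U)^{-\rho}\ge1/f_{\mathbf c}(\mathbf U)$. With $\kappa=\rho h$ and $r_{\mathbf c}=1-\mathbb E[1/f_{\mathbf c}(\mathbf U)]$, inequality (4) yields

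$$\mathbb E[e^{\kappa\omega}\mid\mathbf c]\le\frac1{1-r_{\mathbf c}}.\tag{5}$$

The quantity $1/f_{\mathbf c}(\mathbf U)$ is the posterior probability of $\mathbf c$ when $\mathbf c$ is sent over $\overline W_\delta$. Writing $\pi$ for the posterior distribution, we get

$$\mathbb E[1-r_{\mathbf c}]=\mathbb E\sum_{\mathbf c'}\pi(\mathbf c')^2\ge\Big(\mathbb E\max_{\mathbf c'}\pi(\mathbf c')\Big)^2=(1-p_\delta(\mathcal C))^2.$$

For a linear code $r_{\mathbf c}$ does not depend on $\mathbf c$, which gives (3). For any code, (5) gives

$$\Pr\{\omega\ge1\mid\mathbf c\}\le\min\Big\{1,\frac{r_{\mathbf c}}{\kappa(1-r_{\mathbf c})}\Big\}\le(1+1/\kappa)\,r_{\mathbf c}.$$

Since $\mathbb Er_{\mathbf c}\le2p_\delta(\mathcal C)$, (2) follows. ∎

In particular, a linear code with minimum distance $d$ satisfies $p_0\le(1-p_\delta)^{-2}e^{-\kappa d}$. This is a threshold bound of the type in [11], [12], requiring only (1).

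### B. Interleaving a single codeword

At depth one, the LLRs of bits that share a symbol are dependent. Their joint law can even be singular with respect to the memoryless law. We compare the two laws only on decreasing sets.

**Lemma 2.** *For every sufficiently large finite $M$, there are an admissible $\hat Z$, a constant $A$ and sets $\mathcal T_n\subseteq\mathbb R^n$ with the following property. Under a uniformly random pattern of depth one, for every transmitted word and every decreasing Borel set $\mathcal E$,*

$$\Pr\{\mathbf z\notin\mathcal T_n\}\le Ae^{-n/A},\qquad\Pr\{\mathbf z\in\mathcal E\cap\mathcal T_n\}\le2\Pr\{\hat{\mathbf Z}\in\mathcal E\}.\tag{6}$$

*Proof.* The function $\psi$ is monotone and $\psi(Z)$ is integrable. By dominated convergence, $\mathbb E|\psi([Z]_M)-\psi(Z)|\le\gamma/4$ for large $M$.

Let $F$ be the distribution function of $[Z]_M$. Obtain $\hat Z$ by moving the top $\eta$ of its probability mass to $-M$. The distribution function of $\hat Z$ on $[-M,\infty)$ is $\hat F=\min\{1,F+\eta\}$. The two variables lie in $[-M,M]$ and can be coupled to differ with probability at most $\eta$. Hence $\hat Z$ is admissible for a small enough $\eta>0$.

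Write $F_{\mathbf x}$ for the empirical distribution function of $\mathbf x$. Let $\mathcal T_n$ be the set of $\mathbf x\in[-M,M]^n$ with $F_{\mathbf x}\le F+\eta/2$ everywhere.

The dither makes the labels independent, uniform and independent of the permutation. Therefore $\mathbf z$ is exchangeable, and level $l$ contributes $n/L$ independent copies of $[Z^{(l)}]_M$ to it. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $m$ i.i.d. samples deviates somewhere by more than $u$ with probability at most $2e^{-2mu^2}$. Applying it to each level gives

$$\Pr\{\mathbf z\notin\mathcal T_n\}\le2Le^{-n\eta^2/(2L)}.$$

By the same inequality, for large $n$ the event that $F_{\hat{\mathbf Z}}\ge\hat F-\eta/2$ everywhere has probability at least $1/2$. Moreover, almost surely $F_{\hat{\mathbf Z}}=1$ wherever $\hat F=1$. On this event we therefore have $F_{\hat{\mathbf Z}}\ge F_{\mathbf x}$ for every $\mathbf x\in\mathcal T_n$. Equivalently, each order statistic of $\hat{\mathbf Z}$ is at most the corresponding order statistic of $\mathbf x$.

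Let $\sigma(\mathbf x)$ be the fraction of coordinate permutations that take $\mathbf x$ into $\mathcal E$. Since $\mathcal E$ is decreasing, $\sigma(\mathbf x)\le\sigma(\hat{\mathbf Z})$ on the event above. Thus, for every $\mathbf x\in\mathcal T_n$,

$$\sigma(\mathbf x)\le2\,\mathbb E\sigma(\hat{\mathbf Z})=2\Pr\{\hat{\mathbf Z}\in\mathcal E\}.$$

Exchangeability of $\mathbf z$ gives the second bound in (6). For the finitely many remaining $n$, take $\mathcal T_n=\emptyset$ and enlarge $A$. ∎

**Theorem 2.** *Fix $M$ as in Lemma 2. Under a uniformly random pattern of depth one, every code, linear or not, satisfies*

$$p_e(\mathcal C)\le A\,p_\delta(\mathcal C)+Ae^{-n/A}.$$

*Proof.* Apply (6) to $\mathcal E(\mathbf c\oplus\mathcal C)$, average over $\mathbf c$, and use (2). ∎

For a uniformly random PBICM pattern, the signed LLRs of each slot are independent copies of $Z$ [4, Theorem 1]. In that case (6) holds with $M=\infty$, $\hat Z=Z$ and $\mathcal T_n=\mathbb R^n$.

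### C. Reducing the number of patterns

Describing a linear code takes up to $n^2$ bits. Its codewords of weight at most $w$ can be described with only $O(nw\log n)$ bits. By Theorem 1, errors caused by words of weight about $w$ are exponentially rare in $w$. These two dependences on $w$ cancel in the union bound.

**Theorem 3.** *Fix $M$ as in Lemma 2, and draw $K$ independent uniform patterns of depth one. With probability at least $1-e^{-n}$, the resulting scheme satisfies*

$$p_{\max}(\mathcal C)\le A\left[p_\delta(\mathcal C)+\frac{n\log(2n/d)}K+e^{-n/A}\right]\tag{7}$$

*simultaneously for all nonzero linear codes $\mathcal C$ of length $n$, where $d$ is the minimum distance of $\mathcal C$. The same holds for $K$ independent uniform PBICM patterns, without clipping and without the last term.*

*Proof.* Let $\tau_1,\dots,\tau_K$ be the patterns, and let $g$ be a function from patterns to $[0,1]$. For $\lambda>0$ we have $e^{\lambda g}\le1+(e^\lambda-1)g$. By Markov's inequality, except with probability $e^{-x}$,

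$$\frac1K\sum_kg(\tau_k)\le\frac1\lambda\Big[(e^\lambda-1)\mathbb Eg+\frac xK\Big].\tag{8}$$

*Choice of the list:* We weight the union bound by description length, as in [16]. Assign each nonzero vector the cost $\Lambda(\mathbf v)=|\mathbf v|\ln(3en/|\mathbf v|)$. Since $\binom nw\le(en/w)^w$,

$$\sum_{\mathbf v\ne\mathbf0}e^{-\Lambda(\mathbf v)}\le\sum_{w\ge1}3^{-w}=\frac12.$$

Hence the sum of $e^{-\sum_i\Lambda(\mathbf v_i)}$ over all finite sequences of nonzero vectors is at most $2$.

Consider such a sequence, an integer $0\le j\le\log n$, and a frame content in $\{0,1\}^{Dn}$, where $D$ is $1$ or $L$. Let $\mathcal F$ be the set of vectors in the span of the sequence whose weight lies in $[2^j,2^{j+1})$. Let $g(\tau)$ be the probability, averaged over the slots, that $\mathbf z\in\mathcal E(\mathcal F)\cap\mathcal T_n$ when this frame is sent with pattern $\tau$. Apply (8) with

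$$\lambda=\kappa2^j,\qquad x=(L+3)n+\sum_i\Lambda(\mathbf v_i).$$

For each frame content, also apply (8) to the probability that $\mathbf z\notin\mathcal T_n$, with $\lambda=1$ and $x=(L+3)n$. All these inequalities hold together, except with probability at most

$$(2n+1)2^{Ln}e^{-(L+3)n}\le e^{-n}.$$

*Bound for a given code:* Assume that they all hold. We may assume $p_\delta(\mathcal C)\le1/2$, since otherwise (7) is trivial.

Build a basis $\mathbf v_1,\mathbf v_2,\dots$ of $\mathcal C$ by repeatedly adding a lightest codeword outside the current span. Every codeword of weight below $2^{j+1}$ lies in the span of the basis vectors of weight below $2^{j+1}$. For this subsequence, $\mathcal F$ is therefore the set $\mathcal F_j$ of all codewords with weight in $[2^j,2^{j+1})$. By (6) and (3), the corresponding function $g$ satisfies

$$(e^{\kappa2^j}-1)\mathbb Eg\le2(e^{\kappa2^j}-1)\Pr\{\omega\ge2^j\}\le2\big[(1-p_\delta)^{-2}-1\big]\le12p_\delta.$$

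An error requires that $\mathbf z\notin\mathcal T_n$, or that $\mathbf z\in\mathcal E(\mathcal F_j)\cap\mathcal T_n$ for some $j$. Sum (8) over $j$, using $\sum_j2^{-j}\le2$ and $\sum_{j:\,2^{j+1}>w}2^{-j}\le4/w$. For every tuple of messages, the error probability is at most

$$\frac{24p_\delta}\kappa+\frac{2(L+3)n}{\kappa K}+\frac4{\kappa K}\sum_i\ln\frac{3en}{|\mathbf v_i|}+(e-1)\Pr\{\mathbf z\notin\mathcal T_n\}+\frac{(L+3)n}K,$$

where the probability refers to a uniformly random pattern. There are at most $n$ basis vectors, each of weight at least $d$. This proves (7). For PBICM the probability of leaving $\mathcal T_n$ is zero. ∎

**Corollary 1.** *For all $n,D,K$ there is an $(n,D,K)$ scheme under which every linear code satisfies*

$$p_e(\mathcal C)\le A\left[p_\delta(\mathcal C)+\frac{n\log n}{KD}+e^{-n/A}\right].$$

*Proof.* Take $KD$ depth-one patterns satisfying (7), and divide them into $K$ groups of $D$. Each group, applied slot by slot, is a pattern of depth $D$. Averaging over seed and slot is the same as averaging over the $KD$ patterns. ∎

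For $K=1$ this scheme uses no shared randomness. Each codeword still occupies only $n/L$ consecutive channel uses.

## IV. Converse Results

In this section $\delta\in[0,1)$, so the margin may be zero. Fix a level $l^*$ of least capacity, and assume that

$$\mathbf C(W_{l^*})<C_\delta.\tag{9}$$

If the level capacities are not all equal, (9) holds for all small $\delta$. Fix also a rate $0<R<C_\delta$.

The plan is to place short subcodes on positions that the scheme sends over level $l^*$. Their rate will lie between the two sides of (9). They are then decodable under ideal interleaving but not under the scheme.

### A. Building blocks

A scheme has $KD$ *pairs*, each consisting of a pattern and a slot. The *weak set* of a pair is the set of codeword positions that are sent over level $l^*$. Call the pair *exposed* if its weak set has at least $n/(2L)$ elements. Under any pattern, the weak sets have average size $n/L$. The fraction of exposed slots is therefore at least $\chi$, where $\chi=1$ if $D=1$ and $\chi=1/(2L)$ otherwise.

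Write $\operatorname{err}(\mathcal S)=\Pr\{\mathbf Z_\delta\in\mathcal E(\mathcal S)\}$, where $\mathbf Z_\delta$ has i.i.d. coordinates. The ML error probability of a word $\mathbf c\in\mathcal C$ over $\overline W_\delta$ is at most $\operatorname{err}(\mathbf c\oplus\mathcal C)$. For linear codes, $\operatorname{err}(\mathcal C)\le2p_\delta(\mathcal C)$, since a tie causes an error at least half of the time.

We use Gallager's bound [17] in the following form. Let $R'<C_\delta$, and let $\mathcal S$ be a list of at most $2^{mR'}$ random vectors. Suppose that each is uniform on $\{0,1\}^m$ and that the list is independent of $\mathbf Z_\delta$. Then

$$\Pr\{\exists\mathbf v\in\mathcal S:\langle\mathbf v,\mathbf Z_\delta\rangle\le0\}\le\min_{0\le u\le1}\left[2^{uR'}\,\mathbb E\Big(\frac{1+e^{-Z_\delta/(1+u)}}2\Big)^u\right]^m=2^{-mE_r(R')},\tag{10}$$

with $E_r(R')>0$. The vectors need not be independent of one another, and a zero vector in the list counts as an error.

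**Lemma 3.** *There are $\nu,\vartheta>0$ and, for all large $t$, a linear code $\mathcal G_t$ of length $t$ with the following properties.*

1. *After puncturing any set of at most $\vartheta t$ positions, its message can be decoded over $\overline W_\delta$ with average error probability at most $e^{-\nu t}$.*
2. *Over the channel $x\mapsto(-1)^xZ^{(l^*)}$, every decoder for $\mathcal G_t$ is correct with average probability at most $e^{-\nu t}$.*

*Proof.* Choose $\mathbf C(W_{l^*})<R_0<R_1<R_2<C_\delta$. Choose $\vartheta<1/2$ so small that $R_1<(1-\vartheta)R_2$ and $H_2(\vartheta)<(1-\vartheta)E_r(R_2)$. Draw a uniform generator matrix with $\lceil R_1t\rceil$ rows. By (10), the expected sum of the error probabilities over all puncturings is at most $2^{tH_2(\vartheta)-(1-\vartheta)tE_r(R_2)}$. Some matrix therefore has full rank and satisfies property 1.

For property 2, the strong converse bound [18] limits the probability of correct decoding to

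$$\Pr\Big\{\sum_{i=1}^t\iota_i>tR_0\Big\}+2^{-t(R_1-R_0)}.$$

Here the $\iota_i$ are independent copies of the information density $1-\log(1+e^{-Z^{(l^*)}})$. They are bounded above and have mean $\mathbf C(W_{l^*})<R_0$, so both terms decay exponentially. ∎

For a set $T$ of $t$ positions, let $\mathcal G[T]$ be a copy of $\mathcal G_t$ supported on $T$. The next lemma completes a collection of such subcodes to a code of rate $R$.

**Lemma 4.** *There is $\alpha\in(0,1/(4L)]$ such that the following holds for large $n$. For every $\Gamma\subseteq\{0,1\}^n$ with $\mathbf0\in\Gamma$ and $|\Gamma|\le2^{\alpha n}$, there is a linear code $\mathcal C_0$ of dimension $\lceil Rn\rceil$ and dual distance above $\alpha n$ such that $\mathcal C=\mathcal C_0+\Gamma$ satisfies*

$$\max_{\mathbf c\in\mathcal C}\operatorname{err}(\mathbf c\oplus\mathcal C)\le\max_{\mathbf u\in\Gamma}\operatorname{err}(\mathbf u\oplus\Gamma)+2^{-\alpha n}.$$

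*Proof.* Fix $R'\in(R,C_\delta)$. Take $\alpha$ so small that $R+3\alpha\le R'$, $2\alpha\le E_r(R')$ and $H_2(\alpha)<R$. Draw a uniform generator matrix $\mathbf G$, and form the list

$$\mathcal S=\{\mathbf x\mathbf G\oplus\mathbf u\oplus\mathbf u':\ \mathbf x\ne\mathbf0,\ \mathbf u,\mathbf u'\in\Gamma\}.$$

By (10) and Markov's inequality, for all but a fraction $2^{-\alpha n}$ of the matrices, the event in (10) has conditional probability at most $2^{-\alpha n}$. These matrices have full rank. A nonzero dual word of weight at most $\alpha n$ exists with probability at most $2^{n(H_2(\alpha)-R)}$. Hence some matrix meets both requirements.

Finally, if $\mathbf c\in\mathcal C_0\oplus\mathbf u$ with $\mathbf u\in\Gamma$, then $\mathbf c\oplus\mathcal C\subseteq\mathcal S\cup(\mathbf u\oplus\Gamma)$. ∎

**Lemma 5.** *Let $\mathcal C=\mathcal C_0+\Gamma$ be as in Lemma 4. Suppose that $T$ lies in the weak set of a pair, $|T|=t\le\alpha n/L$, and $\mathcal G[T]\subseteq\Gamma$. Send independent uniform words of $\mathcal C_0$ in all slots. Then that pair is decoded correctly with probability at most $e^{-\nu t}$. If $\Gamma$ is linear, the same holds for uniform words of $\mathcal C$.*

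*Proof.* The positions of $T$ are sent in $t$ different symbols, which carry $Lt\le\alpha n$ code bits in total. By the dual distance and the independence of the slots, these bits are independent and uniform. The signed LLRs on $T$ are therefore independent copies of $[Z^{(l^*)}]_M$.

In both cases, the transmitted word satisfies $\mathbf c\oplus\mathcal G[T]\subseteq\mathcal C$. Restricting the decoder to this coset can only increase its probability of success. The restricted decoder has the success probability of a maximum-metric decoder for $\mathcal G_t$, and property 2 of Lemma 3 applies. ∎

A single set $T$ can serve $\Omega(\log n)$ pairs. Say that a pair is *covered* if its weak set contains one of the chosen sets. Put $r=\lfloor(\log n)/(16L)\rfloor$.

**Lemma 6.** *Let $r\ge1$, and let $t,J,m$ be positive integers with $t\le\sqrt n/(8L)$ and $Jt\le mn/(4L)$. One can choose at most $J$ sets of size $t$, with no position in more than $m$ of them, that cover either all exposed pairs or at least $(J-8Lr)r$ of them.*

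*Proof.* Choose the sets one at a time. Call a position available until it has been used $m$ times. At most $Jt/m\le n/(4L)$ positions ever become unavailable. Every exposed pair thus keeps at least $n/(4L)$ available weak positions.

Suppose that at least $8Lr$ exposed pairs are uncovered, and take exactly $8Lr$ of them. Their available weak sets have total size at least $2rn$. So at least $n/(8L)$ available positions lie in $r$ or more of these sets. There are at most $2^{8Lr}\le\sqrt n$ possible membership vectors, so at least $\sqrt n/(8L)$ of these positions share one. Any $t$ of them form a set covering $r$ new pairs.

Once fewer than $8Lr$ exposed pairs remain, cover them one at a time. Either the first $J-8Lr$ steps each cover $r$ new pairs, or enough steps remain to cover all exposed pairs. ∎

### B. Linear codes

**Theorem 4.** *Assume (9), and fix $b>0$. There is $a>0$ such that, for all large $n$ and every $(n,D,K)$ scheme, some linear code of rate at least $R$ has $p_\delta(\mathcal C)\le n^{-b}$ and*

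$$p_e(\mathcal C)\ge(1-n^{-b})\min\Big\{\chi,\frac{an}{KD}\Big\}.\tag{11}$$

*If $\mathbf C(W_{l^*})=0$, there is also such a code with*

$$p_e(\mathcal C)\ge\frac12\min\Big\{\chi,\frac{an\log n}{KD}\Big\}.\tag{12}$$

*Proof. General case:* Apply Lemma 6 with

$$t=\lceil(b+2)(\ln n)/\nu\rceil,\qquad J=\lfloor\alpha n/t\rfloor,\qquad m=1.$$

This gives disjoint sets $T_i$ that cover all exposed pairs or at least $an$ of them. Let $\Gamma$ be the direct sum of the codes $\mathcal G[T_i]$, so that $|\Gamma|\le2^{\alpha n}$.

If a nonzero word of $\Gamma$ has a nonpositive LLR sum, then so does one of its nonzero components. Hence

$$\operatorname{err}(\Gamma)\le2Je^{-\nu t}\le n^{-b-1}.$$

Lemma 4 gives a linear code with $p_\delta(\mathcal C)\le n^{-b}$. By Lemma 5, each covered pair fails with probability at least $1-n^{-b}$. This proves (11).

*A level of zero capacity:* The LLRs of level $l^*$ now vanish, so one nonzero codeword inside a weak set is enough to cause a tie. Put

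$$\beta_\delta=\mathbb Ee^{-Z_\delta/2}<1,\qquad\zeta=(1+\beta_\delta)/2.$$

Choose $\eta\in(0,\alpha]$ with $2^{10L\eta}\zeta<1$. Apply Lemma 6 with

$$t=\lceil n^{1/3}\rceil,\qquad J=\lfloor\eta n\rfloor,\qquad m=\lceil4L\eta t\rceil\le5L\eta t.$$

The sets $T_i$ cover all exposed pairs or at least $an\log n$ of them.

Draw the vectors $\mathbf v_i$ independently, with $\mathbf v_i$ uniform among the vectors supported in $T_i$. For a set $I$ of indices, put $\mathbf v_I=\bigoplus_{i\in I}\mathbf v_i$ and $T_I=\bigcup_{i\in I}T_i$. Then $\mathbf v_I$ is uniform among the vectors supported in $T_I$, so

$$\mathbb E\sum_{I\ne\emptyset}\beta_\delta^{|\mathbf v_I|}=\sum_{I\ne\emptyset}\zeta^{|T_I|}.\tag{13}$$

We count the sets $I$ with $|T_I|=N$. Scan $I$ in order, and retain $i$ if more than $t/2$ positions of $T_i$ lie outside the sets already retained. At most $2N/t$ indices are retained. For every $i\in I$, at least $t/2$ positions of $T_i$ lie in the union of the retained sets. That union has at most $N$ positions, so at most $2mN/t\le10L\eta N$ indices have this property.

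There are thus at most $(n+1)^{2N/t}2^{10L\eta N}$ such sets $I$, and (13) is at most

$$\sum_{N\ge t}\big[(n+1)^{2/t}\,2^{10L\eta}\zeta\big]^N\le n^{-b-1}$$

for large $n$. Fix vectors for which the random sum in (13) is at most $n^{-b-1}$. They are all nonzero. Since $\Pr\{\langle\mathbf v,\mathbf Z_\delta\rangle\le0\}\le\beta_\delta^{|\mathbf v|}$, their span $\Gamma$ has $\operatorname{err}(\Gamma)\le n^{-b-1}$. Also $|\Gamma|\le2^{\alpha n}$, so Lemma 4 applies.

In a covered pair, the transmitted word $\mathbf c$ has the same metric as some $\mathbf c\oplus\mathbf v_i$. Its error probability is at least $1/2$, which proves (12). ∎

Every pattern has an exposed slot. So when $KD\le an$, the first construction makes the *frame* error probability, which is the criterion of [4], at least $1-n^{-b}$ under every seed.

Call a linear code *reliable* if $p_\delta(\mathcal C)\le n^{-b}$. Let $p^*(n,D,K)$ be the infimum, over $(n,D,K)$ schemes, of the largest value of $p_e$ among reliable codes.

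**Corollary 2.** *Assume (9) and $\delta>0$. For large $n$ and $KD\le n^{b+1}$,*

$$a\min\Big\{1,\frac n{KD}\Big\}\le p^*(n,D,K)\le A\min\Big\{1,\frac{n\log n}{KD}\Big\}.$$

*If $\mathbf C(W_{l^*})=0$, the upper bound is tight up to a constant factor.*

*Proof.* Combine Corollary 1 with Theorem 4, noting that $n^{-b}\le n/(KD)$. ∎

Under the same assumptions, consider a target $\varepsilon$ with $n^{-b/2}\le\varepsilon\le1/(5L)$, to be met by all reliable codes.

- The shortest fixed interleaver that meets it has length between $an^2/\varepsilon$ and $An^2(\log n)/\varepsilon$ bits.
- The shortest seed that meets it has $\log(n/\varepsilon)+O(\log\log n)$ bits. This holds both at depth one and, by Theorem 3, for PBICM patterns.

### C. Nonlinear codes

The guarantee of [4] holds for every code and every message. We now show that this form of it cannot survive a seed of sublinear length.

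**Theorem 5.** *Assume (9). There is $a>0$ such that the following holds for all large $n$. For every scheme with $KD\le2^{an}$, some code of rate at least $R$ has maximal ML error probability at most $2^{-an}$ over $\overline W_\delta$, and yet*

$$p_{\max}(\mathcal C)\ge(1-2^{-an})\chi.$$

*Proof.* Choose $\eta\in(0,\alpha/(2L)]$ with $(2L\eta)^\vartheta\le1/4$, and put $t=\lfloor\eta n\rfloor$. For each exposed pair $k$, independently draw a uniform $t$-subset $T_k$ of its weak set. A given set of $u$ positions lies in $T_k$ with probability at most $(2L\eta)^u$. Hence, for $k\ne k'$,

$$\Pr\{|T_k\cap T_{k'}|>\vartheta t\}\le2^t(2L\eta)^{\vartheta t}\le2^{-t}.$$

For small $a$, we can therefore fix the sets so that all pairwise intersections have size at most $\vartheta t$.

Let $\Gamma$ be the *union* of the codes $\mathcal G[T_k]$. For small $a$, we have $|\Gamma|\le2^{an+t}\le2^{\alpha n}$. For $k\ne k'$, the linear code $\mathcal G[T_k]+\mathcal G[T_{k'}]$ can be decoded by discarding $T_k\cap T_{k'}$ and decoding the two components separately. Property 1 of Lemma 3 thus gives

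$$\operatorname{err}(\mathcal G[T_k]+\mathcal G[T_{k'}])\le4e^{-\nu t}.$$

This bound also holds for $k=k'$. If $\mathbf u\in\mathcal G[T_k]$, then $\mathbf u\oplus\Gamma$ lies in the union of these codes over $k'$. Lemma 4 therefore yields a code with maximal error probability at most $4\cdot2^{an}e^{-\nu t}+2^{-\alpha n}$, which is at most $2^{-an}$ for small $a$.

Now send independent uniform words of $\mathcal C_0$ through the scheme. By Lemma 5, every exposed pair fails with probability at least $1-e^{-\nu t}\ge1-2^{-an}$. Averaging over the pairs, some fixed tuple of messages has error probability at least $(1-2^{-an})\chi$. ∎

## V. Examples

### A. Gray-mapped QAM

Consider the Gaussian channel, or the Rayleigh channel with the gain $H$ known at the receiver. Let $N$ be the noise. For any finite constellation, every LLR is at most a constant times $|H|^2+|H||N|$ in absolute value, with $H=1$ in the Gaussian case. Hence (1) holds.

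We check (9) for PAM with points $\pm1,\pm3,\dots$, at least four points, the reflected Gray mapping, and noise variance $\sigma^2$. Let $C_B$ be the capacity of the inputs $\pm1$ under the same noise. Given the other bits, the last bit selects one of two adjacent points. Its level therefore has capacity at most $C_B$. The first bit is the sign of the input $X$. Decoding it with the metric of the inputs $\pm1$ shows that its capacity is at least

$$1-\mathbb E\log\big(1+e^{-2(|X|+N)/\sigma^2}\big)>1-\mathbb E\log\big(1+e^{-2(1+N)/\sigma^2}\big)=C_B.$$

The levels are thus unequal. Square QAM consists of two PAM signals, and the argument extends to fading by conditioning on $H$. So Theorems 1–3, bound (11) and Theorem 5 apply to Gray-mapped square QAM with 16 or more points, on both channels, at every SNR and for all small $\delta>0$.

### B. The margin is necessary at depth one

Let $W$ erase the entire label with probability $1/2$. Otherwise, let it pass the label bits through independent binary symmetric channels of capacity $C_s\in(0,1)$. Then $\mathbf C(W)=L\mathbf C(\overline W)$. The information densities of two levels have covariance $C_s^2/4$, so the dispersions satisfy

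$$\mathbf V(W)=L\mathbf V(\overline W)+L(L-1)C_s^2/4.$$

Put $\varrho=\sqrt{L\mathbf V(\overline W)/\mathbf V(W)}<1$, and let $Q$ be the Gaussian tail function. By the normal approximation [18], for each $x>0$ there are binary codes of rate $\mathbf C(\overline W)-x\sqrt{\mathbf V(\overline W)/n}$ with $p_0\to Q(x)$. By its converse, sending the same number of messages in $n/L$ uses of $W$ incurs error at least $Q(\varrho x)-o(1)$.

The ratio $Q(\varrho x)/Q(x)$ is unbounded. Theorem 2 is therefore false for $\delta=0$.

## VI. Discussion

Once a small margin is allowed, the guarantee of parallel BICM no longer requires parallel codewords or a long random seed. For unequal levels, it does require that the codewords be exposed to many different patterns. For linear codes the relevant quantity is the product $KD$, so seed length and interleaver length can be traded against each other. The product must be of order $n/\varepsilon$, up to a logarithmic factor.

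The scope of these results is as follows.

- They concern maximum-metric decoding. The exact equivalence in [4] applies to every decoder.
- The lists in Theorem 3 are found by sampling. We have no explicit construction, and we have not optimized the constants.
- The codes in Section IV are built against the given list. They limit guarantees that hold for all codes, and imply nothing about a particular standardized code.
- Without a margin, Theorem 4 still holds. For PBICM, our only upper bound on the additional error is then the $O(n^2/K)$ obtained by elimination.
- We do not know whether the factor $\log n$ is needed when all levels have positive capacity. The list size needed for nonlinear codes under the *average* error criterion is also open.

## Appendix: Proof of Lemma 1

By homogeneity, take $x=1-q$ and $y=q$ with $0\le q<1$. Define $\phi(u)=\ln(1-q+qe^u)$. This function is convex, $\phi(0)=0$, and $|\phi(u)|\le|u|$.

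*Comparison of means:* We have

$$h-sZ=(1-\delta)(-Z)+\delta\,(h/\delta-Z/2),\qquad\mathbb Ee^{h/\delta-Z/2}=\sqrt\beta.$$

Convexity of $\phi$, followed by Jensen's inequality for the logarithm, gives

$$\mathbb E\phi(h-sZ)\le(1-\delta)\mathbb E\phi(-Z)+\delta\ln(1-q+q\sqrt\beta)\le\mathbb E\phi(-Z_\delta)-\gamma q.$$

Moreover, $0\le\phi'(u)\le q\max\{1,e^u\}\le q(1+e^u)$. Hence

$$|\phi(h-s\hat Z)-\phi(h-sZ)|\le q\,|\psi(\hat Z)-\psi(Z)|.$$

By admissibility,

$$\mathbb E\phi(\ln V)\le\mathbb E\phi(\ln U)-\gamma q/2.\tag{14}$$

*Passage to moments:* Let $\xi$ be $\ln V$ or $\ln U$, and put $\Phi=\phi(\xi)$. Both $\mathbb Ee^\xi$ and $\mathbb Ee^{-\theta\xi}$ are finite. This follows from $\mathbb Ee^{-Z}=1$ and (1), or from the boundedness of $\hat Z$.

If $\xi\ge0$, then $e^{\theta|\Phi|}\le e^\Phi\le1+qe^\xi$. If $\xi<0$, convexity of $u\mapsto u^{-\theta}$ gives $e^{\theta|\Phi|}\le1+qe^{-\theta\xi}$. For $u\ge0$, the function $u^2e^{\theta u/2}$ is at most a constant times $e^{\theta u}-1$. So there is a constant $A_0$, independent of $q$, such that for both choices of $\xi$,

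$$\mathbb E\big[\Phi^2e^{\theta|\Phi|/2}\big]\le A_0q.$$

Since $e^u\le1+u+\tfrac12u^2e^{|u|}$, for $0<\rho\le\theta/2$ we obtain

$$\ln\mathbb Ee^{\pm\rho\Phi}\le\pm\rho\,\mathbb E\Phi+\tfrac12\rho^2A_0q.$$

Together with (14), this yields

$$\ln\mathbb E(1-q+qV)^\rho+\ln\mathbb E(1-q+qU)^{-\rho}\le\rho q\,(\rho A_0-\gamma/2).$$

The right side is nonpositive for $\rho=\min\{\theta/2,\gamma/(2A_0)\}$. ∎
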